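# Certifying the Global Maximum of a Gaussian Mixture Likelihood in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** EM returns a Gaussian mixture but no evidence that a better one does not exist. Mezuman and Weiss supplied such evidence with a convex upper bound on the likelihood, at a cost exponential in the dimension $d$. Can global optimality be certified efficiently in high dimensions, even when the components overlap?

We answer this question for mixtures of $K$ Gaussians with unknown weights, means and covariances, the covariances having eigenvalues in a fixed interval. We give an upper bound that is valid on every dataset. On data from any such mixture it is within $\epsilon$ of the global maximum, using $d^{O(\log(K/\epsilon))}$ points and time. For fixed $K$ we also give an exact certificate: a nondegenerate fixed point of EM that passes a moment test of dimension-independent order is the unique global maximizer. This yields a polynomial-time algorithm that finds and certifies the maximum likelihood estimate. Finally, if learning sparse parities with noise is hard, our exponent is optimal in $\epsilon$, and optimal in $K$ up to a factor $\log\log K$.

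## I. Introduction

Restarting EM [1] can show that a fitted mixture is bad, but no number of restarts shows that it is good. For that one needs an upper bound on the likelihood of every other mixture on the same data. Mezuman and Weiss [2] obtained one by restricting the components to a grid and dropping the limit on their number. Their bound is convex and asymptotically tight, however much the components overlap. They identify the size of the grid in high dimensions as its main limitation. As we show below, the relaxation also needs exponentially many datapoints.

Maximizing the likelihood is NP-hard in the worst case [3], so the natural goal is a bound that is always valid and is tight on typical data. Learning algorithms do not provide one. Moitra and Valiant [4] recover the parameters in polynomial time for fixed $K$, and Chen and Kalavasis [5] estimate the density of well-conditioned mixtures in quasi-polynomial time, but these guarantees assume that the model generated the data. Dataset-specific certificates are known for the $k$-means objective, where they are tight for separated clusters [6], [7], and for the one-dimensional nonparametric maximum likelihood estimator [8]. The test for a global maximum of Gan and Jiang [9] is asymptotic. We know of no earlier polynomial-time certificate for the likelihood of general overlapping mixtures in growing dimension.

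In this paper we construct such certificates and determine their cost. Section III gives a convex bound that is tight with no assumption on separation, weights or the size of the means (Theorems 1 and 2). Section IV certifies the exact global maximizer (Theorems 3 and 4). Section V shows that the running times are essentially optimal under a standard assumption (Theorem 5).

Our convex program uses the same densities as [5], namely Gaussians times sums of squares, which go back to [10], [11]. In [5] they approximate the generating mixture. Here they must dominate every competing mixture on an arbitrary dataset. Low-order versions of our moment test appear as specification tests in [12], and moment tests serve as certificates in testable learning [13], [14].

## II. Problem Formulation

Fix $\kappa\ge1$ and let $d\ge2$. Let $\mathcal G$ be the Gaussian densities $N(\mu,\Sigma)$ on $\mathbb R^d$ with $I\preceq\Sigma\preceq\kappa I$, and $\mathcal M_K$ the mixtures of $K$ of them. Write $\hat E$ for the average over a dataset $x_1,\dots,x_N$, and
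$$LL(q)=\hat E\log q,\qquad MLE_K=\max_{p\in\mathcal M_K}LL(p).$$

**Observation 1:** If all means are allowed and the limit on the number of components is dropped, then on $N\gg d$ samples from $N(0,I)$ the resulting bound exceeds the log likelihood of $N(0,I)$ by at least $d/2-\log N-o(1)$.

**Proof:** The mixture $\frac1N\sum_iN(x_i,I)$ has $LL\ge-\frac d2\log2\pi-\log N$, while $N(0,I)$ has $LL=-\frac d2\log 2\pi-\frac d2+o(1)$. ∎

A useful bound must therefore make use of $K$.

We measure the distance between Gaussians by $\Delta=|\mu-\mu'|^2+\|\Sigma-\Sigma'\|_F^2$. Constants $c,C>0$ depend only on $\kappa$ and may change from line to line. We count arithmetic operations on reals and, as is customary, treat semidefinite programs as solvable in time polynomial in their size.

Let $\mathcal P_n$ be the polynomials of degree at most $n$, a space of dimension at most $(d+1)^n$. Let $\|\cdot\|_{r,g}$ be the $L^r(g)$ norm. Gaussian hypercontractivity [15] states that for $f\in\mathcal P_n$ and $r\ge2$,
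$$\|f\|_{r,g}\le(r-1)^{n/2}\|f\|_{2,g},\quad\text{and hence}\quad\|f\|_{2,g}\le3^n\|f\|_{1,g}.\tag{1}$$

The next two lemmas are used throughout. Their constants do not depend on $d$.

**Lemma 1:** Let $g,\phi\in\mathcal G$, $Q=\log(\phi/g)$, $\Delta=\Delta(\phi,g)$ and $\tau_0=1/(2\kappa)$. Then:

(a) $c\Delta\le-E_gQ\le C\Delta$, $\ E_ge^{Q/2}\le e^{-c\Delta}$, and $E_ge^{\tau Q}\le e^{C\Delta}$ for $-\tau_0\le\tau\le1+\tau_0$.

(b) $\|Q-E_gQ\|_{r,g}\le C(\sqrt{r\Delta}+r)$ for $r\ge1$.

(c) $E_\phi f^2\le\big(C(1+\Delta/n)\big)^nE_gf^2$ for $f\in\mathcal P_n$, $n\ge1$.

**Proof:** Let $\psi(\tau)=\log E_ge^{\tau Q}$, so $\psi(0)=\psi(1)=0$. Let $\Lambda_0,\Lambda_1$ be the precision matrices of $g,\phi$. For $\tau$ in the stated range, $\Lambda_\tau=(1-\tau)\Lambda_0+\tau\Lambda_1$ lies between $\tau_0I$ and $2I$. The variance of $Q$ under the Gaussian proportional to $ge^{\tau Q}$ is
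$$\psi''(\tau)=\tfrac12\|\Lambda_\tau^{-1/2}(\Lambda_1-\Lambda_0)\Lambda_\tau^{-1/2}\|_F^2+|\Lambda_\tau^{-1/2}\Lambda_0\Lambda_\tau^{-1}\Lambda_1(\mu_\phi-\mu_g)|^2,$$
which lies between $c\Delta$ and $C\Delta$. This gives (a).

It also gives $E_ge^{\pm\tau(Q-E_gQ)}\le e^{C\tau^2\Delta}$ for $0<\tau\le\tau_0$. Now (b) follows from $|y|^r\le(r/\tau)^r(e^{\tau y}+e^{-\tau y})$ with $\tau=\min(\tau_0,\sqrt{r/\Delta})$.

For (c), take $1/\tau=1/\tau_0+\Delta/n$. Hölder's inequality gives $E_\phi f^2\le\|f\|_{2+2/\tau,g}^2\|e^Q\|_{1+\tau,g}$. The last factor is at most $e^{C\tau\Delta}\le e^{Cn}$, and (1) bounds the first. ∎

**Lemma 2:** Let $\tau_1=\tau_0/3$. There are real univariate polynomials $P_n$ of degree at most $n$ such that, for all real $y$ and all $Q$ as in Lemma 1,
$$|P_n(y)^2-e^y|\le Ce^{2|y|-cn},\qquad\|P_n(Q)^2-e^Q\|_{1+\tau_1,g}\le Ce^{C\Delta-cn}.$$

**Proof:** Let $\chi$ map the unit disc conformally onto the strip $-\tau_1/2<\operatorname{Re}z<(1+\tau_1)/2$, with $\chi(0)=0$ and $\chi'(0)>0$. Its Taylor coefficients are real, and $\chi(\zeta_0)=1/2$ for some $\zeta_0\in(0,1)$.

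Put $\omega(y)=e^{-\tau_1y}+e^{(1+\tau_1)y}$. The coefficient of $\zeta^j$ in $e^{y\chi(\zeta)}$ is a polynomial in $y$ of degree at most $j$, and Cauchy's estimate bounds it by $\omega(y)^{1/2}$. Let $P_n$ be the $n$th partial sum at $\zeta_0$. Then $|P_n-e^{y/2}|\le C\zeta_0^n\omega^{1/2}$, so $|P_n^2-e^y|\le C\zeta_0^n\omega$. Both claims follow, the second from Lemma 1(a) and $(1+\tau_1)^2\le1+\tau_0$. ∎

## III. An Upper Bound

**Definition:** A set of *anchors* consists of Gaussians $g_1,\dots,g_J\in\mathcal G$ and nonnegative measures $\eta_1,\dots,\eta_J$ that sum to the empirical distribution. Let $v_j$ be the vector of Hermite polynomials of degree at most $n$, orthonormal under $g_j$. Put
$$\mathcal Q_n=\Big\{\sum_jg_j\,v_j^T\Gamma_jv_j:\ \Gamma_j\succeq0,\ \sum_j\operatorname{tr}\Gamma_j=1\Big\},$$
$$V_n=\max_{q\in\mathcal Q_n}LL(q),\qquad\lambda_t=\sum_j\max_{0\ne f\in\mathcal P_{2t}}\frac{\eta_j(f^2)}{E_{g_j}f^2}.$$

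Every member of $\mathcal Q_n$ is a probability density. Computing $V_n$ is a convex problem, and each term of $\lambda_t$ is a largest eigenvalue.

A Gaussian near some anchor is imitated by a member of $\mathcal Q_n$, except in the tails. A Gaussian far from all anchors can gain only in the tails. The number $\lambda_t$ limits what one Gaussian can gain there, and a mixture has only $K$ of them.

**Theorem 1:** For every $B\ge2$ there is a constant $C_B$ such that for every dataset, all anchors, all $K$, and all integers $t\ge2$ and $n\ge C_Bt$,
$$MLE_K\le V_n+(1+J+K\lambda_t)B^{-t}.\tag{2}$$

**Proof:** Let $\delta=B^{-t}$ and let $L$ be a large constant depending on $B$ and $\kappa$. Given $\phi\in\mathcal G$, let $g_*$ be its nearest anchor and $Q_*=\log(\phi/g_*)$. Define
$$\tilde\phi=(1+\delta/3)\,g_*P_{\lfloor n/2\rfloor}(Q_*)^2\ \text{ if }\Delta(\phi,g_*)\le Lt,\qquad\tilde\phi=0\ \text{ otherwise.}$$
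By Lemma 2, if $C_B$ is large in terms of $L$ and $B$, then $\int\tilde\phi\le1+\delta$. In the first case we also have $\tilde\phi\ge\phi$ wherever $|Q_*|\le H:=L^2t$. Let
$$e_\phi=\log_+\frac{\phi}{\tilde\phi+\delta\sum_jg_j}.$$
We claim that for each $j$ there is $f\in\mathcal P_{2t}$ with $e_\phi\le f^2$ everywhere and $E_{g_j}f^2\le\delta$.

Suppose first that $\Delta=\Delta(\phi,g_j)>Lt$. Put $Q=\log(\phi/g_j)$ and $a=-E_{g_j}Q/2$. Then $a\asymp\Delta$, so $a\ge\log(1/\delta)$. With $Q^0=Q-E_{g_j}Q$,
$$e_\phi\le(Q+\log(1/\delta))_+\le(Q^0-a)_+\le a(Q^0/a)^{2t}.$$
By Lemma 1(b), the mean of the right side is at most $C\Delta(Ct/\Delta)^t\le CLt(C/L)^t$.

Suppose instead that $\Delta(\phi,g_j)\le Lt$. Then $\Delta(g_*,g_j)\le4Lt$. Since $Q_*=\log(\phi/g_j)-\log(g_*/g_j)$, Lemma 1 gives $\|Q_*\|_{2t,g_j}\le CLt$. Where $|Q_*|\le H$ we have $e_\phi=0$, and elsewhere $e_\phi\le|Q_*|+\log(1/\delta)\le2|Q_*|$. Hence $e_\phi\le2H(Q_*/H)^{2t}$, which has mean at most $2L^2t(C/L)^{2t}$.

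Since $t\ge2$, both means are at most $\delta$ for large $L$. This proves the claim, and summing over $j$ gives $\hat Ee_\phi\le\lambda_t\delta$.

For $p=\sum_kw_k\phi_k\in\mathcal M_K$, put $\tilde p=\sum_kw_k\tilde\phi_k+\delta\sum_jg_j$. Then $\log p\le\log\tilde p+\sum_ke_{\phi_k}$. Also $\tilde p$ is a multiple of a member of $\mathcal Q_n$, with $\int\tilde p\le1+(1+J)\delta$. Averaging over the data gives (2). ∎

### A. Choosing the Anchors

Any anchors give a valid bound. Good ones can be found by a convex program that needs no initialization. The argument adapts the sum-of-squares method of [16], [17] to unknown covariances.

**Lemma 3:** Let $s$ be even and $\Omega\ge1$. Suppose there are $\phi_1,\dots,\phi_K\in\mathcal G$ and labels $k(i)$ such that
$$\frac1N\sum_{i:k(i)=k}f(x_i)^2\le\Omega\,E_{\phi_k}f^2\quad\text{for all }k\text{ and }f\in\mathcal P_{2s}.\tag{3}$$
Given only the data, $K$, $s$ and $\Omega$, one can find in time $N^{O(1)}d^{O(s)}$ at most $K$ Gaussians $g_j\in\mathcal G$ and labels $j(i)$ with
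$$\frac1N\sum_i\Delta(g_{j(i)},\phi_{k(i)})^s\le K^2\Omega(Cs)^s.\tag{4}$$

**Proof:** *The program.* Introduce indeterminates $z_1,\dots,z_N$, $\mu$ and a symmetric matrix $\Sigma$. We seek a linear functional $\tilde E$ on polynomials of degree at most $5$ in $z$ and $24s$ in $(\mu,\Sigma)$ such that:

1. $\tilde E1=K$, $\tilde Ez_i=1$, and $\tilde E$ vanishes on multiples of $z_i^2-z_i$.
2. $\tilde E|a|^2\ge0$ and $\tilde E|\Sigma a|^2\le\kappa^2\tilde E|a|^2$ for vectors $a$.
3. $\tilde E\big[\frac1N\sum_iz_if(x_i)^2\big]\le\Omega\,\tilde E\big[E_{N(\mu,\Sigma)}f^2\big]$ for $f$ of degree at most $2s$ in $x$.

The entries of $a$ and the coefficients of $f$ range over polynomials of degree at most $2$ in $z$ and $10s$ in $(\mu,\Sigma)$. Gaussian moments are read as polynomials in $(\mu,\Sigma)$. This is a semidefinite program of size $N^{O(1)}d^{O(s)}$. By (3) it is feasible: sum over $k$ the evaluation at the indicator vector of label $k$ and the parameters $(\mu_k,\Sigma_k)$ of $\phi_k$.

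Take any solution. We use Cauchy–Schwarz for $\tilde E$, and the fact that nonnegative univariate polynomials and binary forms are sums of squares.

*An identity.* Fix $k$ and put
$$b=\mu-\mu_k,\quad A=\Sigma-\Sigma_k,\quad\xi=(b,A),\quad R=|\xi|^2,\quad W=\frac1N\sum_{k(i)=k}z_i.$$
With $y_1=x-\mu_k$ and $y_2=x-\mu$, define
$$q_1=y_1^TAy_1-\operatorname{tr}(A\Sigma_k)+y_1^T(I-A)b,\qquad q_2=y_2^TAy_2-\operatorname{tr}(A\Sigma)+y_2^T(I+A)b.$$
Then $q_1-q_2=R$ for every $x$, so $4^s(q_1^{2s}+q_2^{2s})-R^{2s}$ is a sum of squares. Evaluate at $x_i$, multiply by $Wz_i/N$, and sum over label $k$. Modulo $z_i^2-z_i$, each of $z_i$, $1-z_i$ and $W$ is a sum of squares. So (3) and constraint 3 give
$$\tilde E[W^2R^{2s}]\le4^s\Omega\,\tilde E\big[W\,(E_{\phi_k}q_1^{2s}+E_{N(\mu,\Sigma)}q_2^{2s})\big].\tag{5}$$

*The Gaussian moments.* Each of $q_1,q_2$ is centered under its Gaussian. Write $S$ for the covariance of that Gaussian and $u=(I\mp A)b$. For $r\ge2$, the $r$th cumulant divided by $(r-1)!$ is
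$$2^{r-1}\operatorname{tr}(AS)^r+2^{r-3}r\,u^TS(AS)^{r-2}u=\langle\xi,M_r\xi\rangle.$$
Here $M_r$ acts on matrices by $X\mapsto2^{r-1}S(AS)^{r-2}XS$, and on vectors by $2^{r-3}r(I\mp A)S(AS)^{r-2}(I\mp A)$.

Consider the seminorm $(\tilde E[W|a|^2])^{1/2}$ on tensors whose entries are polynomials in $(\mu,\Sigma)$. By constraint 2, applying $S$ or $A$ to one index increases it by a factor of at most $2\kappa$. If $r_1+\dots+r_h=2s$, Cauchy–Schwarz therefore gives
$$\tilde E\Big[W\prod_{l=1}^h\langle\xi,M_{r_l}\xi\rangle\Big]=\tilde E\big[W\langle\xi^{\otimes h},(M_{r_1}\otimes\dots\otimes M_{r_h})\xi^{\otimes h}\rangle\big]\le C^s\tilde E[WR^h].$$

The moment of order $2s$ is the sum of these products over the permutations of $2s$ points with no fixed point, the $r_l$ being the cycle lengths. At most $4^s(2s)^{2s-h}$ permutations have $h$ cycles, and here $h\le s$. Also $s^{s-h}R^h\le R^s+s^s$ for all real $R$, and $\tilde EW\le1$. With $X=\tilde E[WR^s]$, (5) now yields
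$$X^2\le K\,\tilde E[W^2R^{2s}]\le K\Omega(Cs)^s(X+s^s).$$
Hence $X\le K\Omega(Cs)^s$.

*Rounding.* Let $\hat\phi_i\in\mathcal G$ have the parameters nearest to $\tilde E[z_i(\mu,\Sigma)]$. Projection onto a convex set is a contraction, so for $k(i)=k$,
$$\Delta(\hat\phi_i,\phi_k)^s\le(\tilde E[z_iR])^s\le\tilde E[z_iR^s].$$
The second step uses the tangent line to $R^s$. Thus the $\hat\phi_i$ satisfy (4).

It remains to reduce them to $K$ centers in the metric $\sqrt\Delta$. Taking from each label the $\hat\phi_i$ nearest to $\phi_k$ shows that some $K$ of them give assignment distances whose $\ell_{2s}$ norm is at most twice that of the errors. Clustering with $K$ centers under any $\ell_p$ norm can be approximated within an absolute constant in polynomial time [18, Theorem 9.1]. By the triangle inequality, its centers and assignment satisfy (4). ∎

### B. Tightness of the Bound

**Definition:** For an integer $t\ge\max(2,\log K)$, the bound $UB_t$ is computed as follows.

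1. Run Lemma 3 with $s=4t$ and $\Omega=2e^{t/2}9^s$. If the program is infeasible, return $+\infty$.
2. Discard unused anchors. Round the parameters of the others to multiples of $1/d$ and project back to $\mathcal G$.
3. Let $\eta_j$ put mass $1/N$ on each point with $j(i)=j$. Return the right side of (2), with $B$ a large constant and $n=\lceil C_Bt\rceil$.

**Theorem 2:** On every dataset, $UB_t\ge MLE_K$, and $UB_t$ is computed in time $N^{O(1)}d^{Ct}$. Suppose the data are $N\ge d^{Ct}$ independent samples from a density $p$, and $p^*\in\mathcal M_K$ satisfies $\int p^2/p^*\le e^t$. Then with probability at least $1-e^{-t}$,
$$UB_t\le LL(p^*)+KL(p\|p^*)+e^{-t}.$$
In particular, if $p\in\mathcal M_K$ then $UB_t\le MLE_K+e^{-t}$ with this probability.

**Proof:** Validity and running time follow from Theorem 1 and Lemma 3. Each of the three random events below fails with probability at most $e^{-t}/3$ when $N\ge d^{Ct}$.

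*The penalty is small.* Write $p^*=\sum_kw_k\phi_k$. For the analysis, give $x_i$ label $k$ with probability $w_k\phi_k(x_i)/p^*(x_i)$. Points with label $k$ have subdensity $p_k=pw_k\phi_k/p^*$, and $\int p_k^2/\phi_k\le e^t$. By Cauchy–Schwarz and (1), $\int p_kf^2\le\frac\Omega2E_{\phi_k}f^2$ on $\mathcal P_{2s}$. In the same way, each entry of the empirical quadratic form in (3), in a basis orthonormal under $\phi_k$, has variance at most $C^t/N$. Chebyshev's inequality in Frobenius norm gives (3).

Rounding moves each anchor by at most $1$, so (4) still holds. Let $\alpha_{jk}$ be the fraction of points with labels $j$ and $k$, and $\Delta_{jk}=\Delta(g_j,\phi_k)$. Then $\alpha_{jk}\Delta_{jk}^{4t}\le(Ct)^{4t}$. For $f\in\mathcal P_{2t}$ with $E_{g_j}f^2=1$, we get from (3), (1) and Lemma 1(c)
$$\eta_j(f^2)\le\sum_k(\alpha_{jk}\,\Omega\,E_{\phi_k}f^4)^{1/2}\le C^t\sum_k\alpha_{jk}^{1/2}(1+\Delta_{jk}/t)^{2t}\le C^t.$$
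So $\lambda_t\le C^t$ with $C$ independent of $B$. For large $B$, the penalty in (2) is at most $e^{-t}/3$.

*The relaxation does not overfit.* Fix the $g_j$. Then $\mathcal Q_n$ is parametrized by a compact convex set of dimension $D\le K(d+1)^{2n}$. We use the volume argument of [19]. Shrink this set toward the maximizer by the factor $1/(N+1)$. The image has a fraction $(N+1)^{-D}$ of the volume, and each of its points has at least $1/e$ of the maximal likelihood. Integrating over the set,
$$E\max_{q\in\mathcal Q_n}\prod_i\frac{q(x_i)}{p(x_i)}\le e(N+1)^D.$$
By (4), each anchor comes from a grid point within distance $CN$ of the parameters of some $\phi_k$. This leaves at most $N^{CKd^2}$ choices of the $g_j$. Markov's inequality and a union bound give $V_n\le LL(p)+e^{-t}/3$.

*From $p$ to $p^*$.* The variable $Y=\log(p/p^*)$ has mean $KL(p\|p^*)$, and $EY^2\le2Ee^{|Y|}\le2(e^t+1)$. By Chebyshev's inequality, $LL(p)\le LL(p^*)+KL(p\|p^*)+e^{-t}/3$. ∎

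Two features of Theorem 2 deserve mention.

- Accuracy $\epsilon$ costs $d^{O(\log(K/\epsilon))}$ points and time. Components may coincide, be arbitrarily far apart, or have arbitrarily small weight.
- Misspecification adds $KL(p\|p^*)$ to the gap, as it does in [2], with no grid of models.

## IV. Obtaining the Exact Maximum

We now certify that a given mixture is exactly optimal. In this section constants may also depend on $K$. The parameters $\gamma$ and $\rho$ lie in $(0,1/2]$, so constant factors can be absorbed into their powers.

**Definition:** A mixture $\hat p=\sum_{j=1}^K\hat w_jg_j\in\mathcal M_K$ is *$\gamma$-regular* if all $\hat w_j\ge\gamma$ and $\Delta(g_j,g_l)\ge\gamma$ for $j\ne l$.

**Definition:** A nonnegative measure $\nu$ *$m$-matches* $g$ if $|\nu(v)-E_gv|\le9^{-m}$, where $v$ is the vector of Hermite polynomials of degree at most $m$, orthonormal under $g$. The mixture $\hat p$ *passes the test of order $m$* if, for each $j$, the measure
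$$\nu_j(f)=\hat E[f\,g_j/\hat p]$$
$m$-matches $g_j$.

The weights in $\nu_j$ are the responsibilities of the E step divided by $\hat w_j$, and $\hat E=\sum_j\hat w_j\nu_j$. At a fixed point of unconstrained EM, the moments up to order two match exactly. The test checks the higher ones. By (1), matching implies
$$|\nu(f)-E_gf|\le3^{-m}E_g|f|\quad\text{for }f\in\mathcal P_m.\tag{6}$$

The main tool is that distinct Gaussians cannot cancel on data that pass the test. Its first step uses differential operators in the manner of Liu and Moitra [20].

**Lemma 4:** Let $\phi_1=g,\phi_2,\dots,\phi_k\in\mathcal G$ with $k\le2K$ and $\Delta_l:=\Delta(\phi_l,g)\ge\rho$ for $l\ge2$. Let $f_l\in\mathcal P_2$ satisfy $\|f_l\|_{2,\phi_l}\le1$ and $\|f_1\|_{2,g}\ge\rho$. If $\nu$ $m$-matches $g$ and $m\ge C\log(1/\rho)$, then
$$\nu\Big\{\Big|\sum_lf_l\phi_l\Big|\ge\rho^C\sum_l\phi_l\Big\}\ge\rho^C.$$

**Proof:** Let $R_0=\lceil C_1\log(1/\rho)\rceil$ with $C_1$ large, and let $M$ be a large integer chosen last. For some $R\in\{R_0,MR_0,\dots,M^kR_0\}$, no $\Delta_l$ lies in $(R,MR]$. Call $l$ *near* if $\Delta_l\le R$, and *far* otherwise. Put $Q_l=\log(\phi_l/g)$ and $h=\sum_{\rm near}f_le^{Q_l}$. Unlabeled norms are in $L^2(g)$. By Lemma 1(c), $\|f_l\|\le C(1+\Delta_l)$.

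*Step 1: $h$ correlates with a polynomial of bounded degree.* Change coordinates so that $g=N(0,I)$. Then $\nabla Q_l=b_l+A_lx$ with $|b_l|^2+\|A_l\|_F^2\asymp\Delta_l$. For near $l\ge2$, define on tensor-valued functions
$$T_lu=\nabla u-\nabla Q_l\otimes u.$$
This operator sends a polynomial times $e^{Q_j}$ to another such function. It lowers the degree if $j=l$, and raises it by at most one otherwise. So some product $T$ of at most $C$ of these operators removes all terms of $h$ but the first: $Th=Tf_1$.

On tensor polynomials of degree $n\le C$, the operator $T_l$ has norm at most $C\sqrt R$ by (1). It is block triangular with respect to Hermite degree. Its leading blocks take the top-degree part of $-A_lx\otimes f$. These multiply norms by at least $\|A_l\|_F$, by rotation invariance and because the top part of $x_1H_\alpha$ is $\sqrt{\alpha_1+1}\,H_{\alpha+e_1}$ for normalized Hermite polynomials $H_\alpha$.

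Deleting $A_l$ changes the operator by at most $C\|A_l\|_F$ and makes the leading blocks $f\mapsto-b_l\otimes f$. Back substitution in the two cases gives
$$\frac{\|T_lf\|}{\|f\|}\ge\max\Big\{c\Big(\frac{\|A_l\|_F}R\Big)^{n+1},\ c\Big(\frac{|b_l|}R\Big)^{n+1}-C\|A_l\|_F\Big\}\ge(\rho/R)^C.$$
Hence $\|Tf_1\|\ge(\rho/R)^C$.

The adjoint of $T_l$ in $L^2(g)$ raises degree by at most one. So $T^*Tf_1$ is a scalar polynomial of degree at most $C$ and norm at most $R^C\|Tf_1\|$. Let $F$ be this polynomial scaled to unit norm. Integration by parts gives $E_g[(T^*Tf_1)h]=\|Tf_1\|^2$, and so for large $C_1$,
$$E_g[Fh]\ge(\rho/R)^C\ge10e^{-R}.$$

*Step 2: the correlation transfers to $\nu$.* For a large constant $L$, let
$$G=\{|Q_l|\le LR\text{ for all near }l\},\quad W=\sum_{\rm near}\Big(\frac{Q_l}{LR}\Big)^{2R},\quad\tilde h=\sum_{\rm near}f_lP_n(Q_l)^2,$$
where now $n$ is a large multiple of $R$, depending on $L$. Lemma 2 gives $E_g|F(h-\tilde h)|\le e^{-R}$ and $E_g|F\tilde h|\le e^{CR}$. Since $W\ge1$ outside $G$, it also gives
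$$|F(h1_G-\tilde h)|\le Z:=\sum_{\rm near}(1+F^2f_l^2)\big(e^{-2R}+P_n(Q_l)^2W\big).$$
By Hölder's inequality, (1) and Lemmas 1 and 2, for large $L$,
$$E_gZ\le CR^2\big(e^{-2R}+e^{CR}(C/L)^{2R}\big)\le e^{-R}.$$
Both $F\tilde h$ and $Z$ are polynomials of degree $O(R)$. If $m$ is a large multiple of $R$, then (6) gives $\nu(Fh1_G)\ge6e^{-R}$.

Since $\nu(F^2)\le2$, it follows that $\nu(h^21_G)\ge18e^{-2R}$. Points with $|h|<2e^{-R}$ contribute at most $8e^{-2R}$ to this, and $\nu(h^41_G)\le CR^4e^{4LR}$. By Cauchy–Schwarz,
$$\nu\big(G\cap\{|h|\ge2e^{-R}\}\big)\ge e^{-C_2R},$$
with $C_2$ independent of $M$.

*Step 3: the far terms are negligible.* For far $l$, let $a_l=-E_gQ_l\asymp\Delta_l>MR$. Markov's inequality, (6) and Lemma 1 give
$$\nu\{Q_l>-a_l/2\}\le2(C/M)^R,\qquad\nu\{|f_l|>e^{a_l/4}\}\le C\Delta_l^2e^{-a_l/2}.$$
For large $M$ these sets have total measure at most $e^{-C_2R}/2$. Outside them, $e^{Q_l}\le1$ and $|f_l|e^{Q_l}\le e^{-R}/k$ for every far $l$.

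So on a set of measure at least $e^{-C_2R}/2$ we have $|\sum_lf_l\phi_l|\ge e^{-R}g$ and $\sum_l\phi_l\le ke^{LR}g$. Since $R\le C\log(1/\rho)$, the lemma follows. ∎

We identify a mixture with its vector of weights, means and covariances. These vectors form a convex set, which we give the Euclidean metric.

**Theorem 3:** On any dataset, let $\hat p$ be a $\gamma$-regular mixture that passes the test of order $m\ge C\log(1/\gamma)$. Let $\mathcal B$ be the set of mixtures in $\mathcal M_K$ within distance $r=\gamma^{C'}$ of $\hat p$. Then:

(a) $LL$ is strongly concave on $\mathcal B$, with modulus $\beta\ge\gamma^{C'}$.

(b) Every $p\in\mathcal M_K$ with $LL(p)\ge LL(\hat p)$ lies in $\mathcal B$ after relabeling.

Hence the global maximizer is unique up to relabeling, and it solves a convex program over $\mathcal B$. If $\hat p$ is a fixed point of EM, with the M step restricted to $\mathcal G$, then $\hat p$ is that maximizer.

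**Proof:** *Derivatives at the center.* Primes denote derivatives in a unit direction that preserves the sum of the weights. We have $\hat p'=\sum_jf_jg_j$, where $f_j=w_j'+\hat w_j(\log g_j)'$ is quadratic and
$$\|f_j\|_{2,g_j}^2\asymp w_j'^2+\hat w_j^2\big(|\mu_j'|^2+\|\Sigma_j'\|_F^2\big).$$
Similarly, $\hat p''$ is a sum of the $g_j$ times quartics of bounded norm. Both $\hat p'$ and $\hat p''$ integrate to zero, so (6) gives
$$|LL'|=|\hat E[\hat p'/\hat p]|\le C3^{-m},\qquad|\hat E[\hat p''/\hat p]|\le C3^{-m}.\tag{7}$$
The largest of the norms $\|f_j\|_{2,g_j}$ is at least $c\gamma$. Divide by it and apply Lemma 4 at that $j$ with $\rho=\gamma$. Since $\hat E\ge\gamma\nu_j$ and $\hat p\le\sum_lg_l$, we get $\hat E(\hat p'/\hat p)^2\ge\gamma^C$. Thus, for a fixed power $\beta$ of $\gamma$,
$$LL''=\hat E[\hat p''/\hat p]-\hat E(\hat p'/\hat p)^2\le-2\beta.$$

*Derivatives nearby.* Let $p=\sum_kw_k\phi_k$ be within $\gamma/2$ of $\hat p$. Put $\pi_k=w_k\phi_k/p$, $\ell_k=\log(w_k\phi_k)$ and $U_k=1+|\ell_k'|+|\ell_k''|+|\ell_k'''|$. The chain rule and Jensen's inequality give
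$$|(\log p)'|+|(\log p)'''|\le C\sum_k\pi_kU_k^3.$$
The three derivatives of $\ell_k$ are quadratics with $L^2(\phi_k)$ norm at most $C\gamma^{-3}$. No factor of $d$ appears, because the score is centered and every other trace contains at least two factors $\Sigma_k'$. With $D=1+\Delta(g_j,g_k)$, Lemma 1(c), (1) and (6) give $\nu_j(U_k^6)\le C\gamma^{-18}D^6$.

On the other hand, $\pi_k\le\min\{1,2\gamma^{-1}\phi_k/\phi_j\}$. Under $g_j$, the quadratic $\log(\phi_k/\phi_j)$ has mean at most $C-cD$ and twelfth central moment at most $CD^6$. Hence $\nu_j(\pi_k)\le C\gamma^{-1}D^{-6}$. The powers of $D$ cancel under Cauchy–Schwarz, leaving
$$|LL'|+|LL'''|\le\gamma^{-C}.\tag{8}$$
So $LL''\le-\beta$ throughout $\mathcal B$ if $r$ is a high enough power of $\gamma$. This proves (a).

*Competitors are close to $\hat p$ on the data.* Apply Theorem 1 with $2K$ components, anchors $g_j$, measures $\eta_j=\hat w_j\nu_j$, $B=2$, $n=\lfloor m/2\rfloor$ and $t=\lfloor cm\rfloor$. By (6), $\lambda_t\le2$, and $\hat E[q/\hat p]\le1+3^{-m}$ for all $q\in\mathcal Q_n$. Jensen's inequality then gives $V_n\le LL(\hat p)+3^{-m}$, so
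$$MLE_{2K}\le LL(\hat p)+Ce^{-cm}.$$
Now let $p\in\mathcal M_K$ have $LL(p)\ge LL(\hat p)$. The midpoint $(p+\hat p)/2$ belongs to $\mathcal M_{2K}$. With $Y=(p-\hat p)/(p+\hat p)$,
$$\hat EY^2\le-\hat E\log(1-Y^2)=2LL\Big(\frac{p+\hat p}2\Big)-LL(p)-LL(\hat p)\le Ce^{-cm}.\tag{9}$$

*Competitors are close in parameters.* Choose $\rho$ to be a high power of $\gamma$, and then take $m/\log(1/\gamma)$ large. Suppose some $g_j$ had $\Delta\ge\rho$ to every component of $p$. Lemma 4 applied to $\hat p-p$ would give $\hat EY^2\ge\rho^C$, contradicting (9). So each $g_j$ has a component of $p$ with $\Delta<\rho$. These $K$ components are distinct because $4\rho<\gamma$.

After relabeling, the means and covariances $\theta$ of $p$ thus satisfy $|\theta-\hat\theta|\le\sqrt{K\rho}\le r/2$. Suppose its weights had $|w-\hat w|>r/2$. Let $\bar w$ be the point on the segment between them at distance $r/2$ from $\hat w$. By (a) and (7),
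$$LL(\bar w,\theta)\le LL(\hat p)+C3^{-m}-\beta r^2/8.$$
But $LL$ is concave in the weights, so by (8),
$$LL(\bar w,\theta)\ge\min\{LL(w,\theta),LL(\hat w,\theta)\}\ge LL(\hat p)-\gamma^{-C}\sqrt\rho.$$
These are incompatible for our choice of $\rho$ and $m$, which proves (b).

Finally, a fixed point of EM satisfies the first-order optimality condition over the parameter set. By (a) it maximizes $LL$ on $\mathcal B$, and by (b) it is the global maximizer. ∎

Theorem 3 assumes nothing about where the data came from. In the generative setting, its test succeeds.

**Theorem 4:** Let $m=\lceil C\log(1/\gamma)\rceil$ be as in Theorem 3. Let the data be $N\ge(dm)^{C''m}$ independent samples from a $2\gamma$-regular mixture $p^*$. With probability at least $0.9$:

(a) The global maximizer is $\gamma$-regular and passes the test.

(b) An algorithm finds a $\gamma$-regular mixture that passes the test, in time polynomial in $N$.

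Consequently, for every $\epsilon>0$, one obtains a mixture and a proof that it is within $\epsilon$ of $MLE_K$, in time polynomial in $N$ and $\log(1/\epsilon)$.

**Proof:** Let $S_j=\nu_j(v_j)-E_{g_j}v_j$ be the test statistic, viewed as a function of the mixture. Here $v_j$ is the standard Hermite vector evaluated at $\Sigma_j^{-1/2}(x-\mu_j)$. At $p^*$, it has mean zero and $E|S_j|^2\le(d+1)^m/(\gamma N)$. So with probability $0.99$, all $|S_j|\le N^{-1/3}$ at $p^*$.

Let $\varrho(x)$ be one plus the distance from $x$ to the nearest mean of $p^*$. For mixtures within $\gamma$ of $p^*$, the responsibilities satisfy
$$\pi_k(x)\le\min\big\{1,\ \gamma^{-1}\kappa^{d/2}e^{\varrho^2/2-|x-\mu_k|^2/(2\kappa)}\big\}.$$
Hence $\pi_k(1+|x-\mu_k|)^a\le(C(d+m+\varrho^2))^{a/2}$ for $0\le a\le m+2$. The derivative of the summand $\pi_jv_j/w_j$ of $S_j$ is
$$\frac{\pi_j}{w_j}\Big[v_j'+\Big((\log\phi_j)'-\sum_k\pi_k\ell_k'\Big)v_j\Big],$$
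so its norm is at most $(dm\varrho)^{Cm}$. This has expectation $(dm)^{O(m)}$. With probability $0.99$, every $S_j$ is therefore $(dm)^{O(m)}$-Lipschitz near $p^*$. Then all mixtures within some distance $\epsilon_0=(dm)^{-O(m)}$ of $p^*$ are $\gamma$-regular and pass.

As in (7), the gradient of $LL$ at $p^*$ has norm at most $CN^{-1/3}$. Theorem 3 applied to $p^*$ places the global maximizer within $CN^{-1/3}/\beta\le\epsilon_0$ of it. This proves (a).

For (b) we use [4, Theorem 1]. It states that for fixed $K$, if all weights and all total variation distances between components are at least $\epsilon_1$, then time and samples polynomial in $d/\epsilon_1$ suffice to recover, with high probability, the weights within $\epsilon_1$ and the components within total variation $\epsilon_1$.

By Lemma 1(a), total variation is at least $1-e^{-c\Delta}$. This also applies, with another $c$, to the estimated components, whose one-dimensional marginals force covariances between $I/2$ and $2\kappa I$. So it suffices to take $\epsilon_1=c\gamma\epsilon_0^2$ and project the output onto the parameter set. The last claim follows by maximizing the concave function $LL$ over $\mathcal B$. ∎

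## V. Hardness of Tight Bounds

Must the exponents grow as $\epsilon$ and $\gamma$ shrink? We show that they must, under a standard assumption.

**Assumption (sparse parity with noise):** There is $c_0>0$ such that, for every large fixed $k$, no randomized algorithm running in time $n^{c_0k}$ distinguishes the following with constant advantage as $n\to\infty$:

- independent uniform samples $(a,b)\in\{\pm1\}^n\times\{\pm1\}$;
- independent samples with $a$ uniform and $b=\prod_{i\in S}a_i$ flipped with probability $1/4$, for an unknown set $S$ of size $k$.

The known algorithms, such as [21], take time $n^{\Omega(k)}$.

**Definition:** A *bounding algorithm* returns a number at least $MLE_K$ on every dataset. It is *$\epsilon$-tight* on $p^*$ if, for some sample size $N(d)\ge d^3$ and all large $d$, it returns at most $MLE_K+\epsilon$ with probability at least $2/3$ on samples from $p^*$. Its running time includes reading the data.

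**Theorem 5:** Under the assumption there is $c>0$ such that, for every $\kappa\ge1$:

(a) For $K=2$ and every small fixed $\epsilon$, no bounding algorithm with running time $d^{c\log(1/\epsilon)}$ is $\epsilon$-tight on $p^*=\frac12N(-\sqrt\epsilon e_1,I)+\frac12N(\sqrt\epsilon e_1,I)$.

(b) For $\epsilon=1/200$ and every large fixed $K$, no bounding algorithm with running time $d^{c\log K/\log\log K}$ is $\epsilon$-tight on $p^*=N(0,I)$.

**Proof:** We hide a better mixture in data that look unchanged, as in the quiet planting method of [22]. Bits are converted to Gaussians as in [23]. Write $\phi=N(0,I)$.

*Data from $p^*$.* With high probability all $|x_i|\le N$. The means of a maximizer are weighted averages of the data, so they lie in the same ball. Round its means and covariances to a grid of mesh $N^{-C}$, and round its weights up to multiples of $1/N$. This lowers $LL$ by $o(1)$ and produces one of $N^{O(Kd^2)}$ fixed functions, each of integral at most $1+K/N$. Markov's inequality and a union bound give $MLE_K\le LL(p^*)+o(1)$.

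Since $KL(p^*\|\phi)\le\epsilon/2$, an $\epsilon$-tight algorithm returns at most $LL(\phi)+2\epsilon$ with probability at least $2/3-o(1)$.

*The reduction.* Multiply each bit of a parity sample by the absolute value of an independent standard normal variable. Concatenate $K-1$ such independent blocks to form one datapoint. In case (a), prepend an independent first coordinate with the marginal law of $p^*$. Uniform samples then produce exactly $p^*$.

Noisy parities instead give each block the density $1+\frac12\prod_{i\in S'}\operatorname{sign}x_i$ relative to the standard Gaussian. Here $S'$ consists of $S$ and the label, and has size $l=k+1$. Let $u$ be the average over the blocks of $\exp(\sigma\sum_{i\in S'}x_i-l\sigma^2/2)$. Then $(1-w+wu)\phi\in\mathcal M_K$ for $0\le w\le1$. With $\alpha=\Pr(|N(0,1)|\le\sigma)$,
$$E(u-1)=\frac{\alpha^l}2,\qquad E(u-1)^2\le\frac14+\frac{3e^{l\sigma^2}}{2(K-1)}.$$
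Let $D\ge1$ bound the last expression and take $w=\alpha^l/(4D)$. Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$E\log(1-w+wu)\ge\frac{\alpha^{2l}}{16D}.$$

In case (a), take $\sigma=1$ and $D=2e^l$. Then $\alpha^2>1/e$, so the gain is at least $e^{-2l}/32$. This is at least $3\epsilon$ for some $l=\Theta(\log(1/\epsilon))$.

In case (b), take $\sigma^2=2\log(2l)$, so that $\alpha\ge1-1/(2l)$ and $\alpha^l\ge1/2$. Let $l$ be the largest integer with $2(2l)^{2l}\le K-1$, so $l=\Theta(\log K/\log\log K)$. Then $D=1$ is allowed, and the gain is at least $1/64>3\epsilon$.

In both cases, noisy parities give $MLE_K\ge LL(\phi)+3\epsilon-o(1)$ with high probability. Comparing the algorithm's output with $LL(\phi)+2\epsilon$ thus distinguishes the two distributions. Since $d=O(n)$, this contradicts the assumption when $c$ is small. ∎

The theorem has three consequences.

- The exponent in Theorem 2 is optimal in $\epsilon$ up to a constant factor, and in $K$ up to a factor $O(\log\log K)$.
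- The mixture in (a) is $2\epsilon$-regular, so the exponent $\log(1/\gamma)$ in Theorem 4 is necessary already for $K=2$.
- In these instances the known mixture $p^*$ is within $o(1)$ of optimal. The whole difficulty lies in proving that it is.

## VI. Discussion

Mezuman and Weiss asked whether the distance of a fitted mixture from the global maximum can be assessed on the dataset at hand. For well-conditioned Gaussian mixtures it can, in time polynomial in the dimension at any fixed $K$ and accuracy. When the generating mixture is regular, the exact maximizer can be found and certified, and the certificate is a list of weighted moments obtained from one E step.

The results are theoretical. The constants in the exponents depend on $\kappa$, and in Section IV on $K$, and we have not tried to make them small. The exact certificate is guaranteed to succeed only when the model is correctly specified, and the lower bounds are conditional. Removing the upper limit on the covariances and closing the factor $\log\log K$ remain open.
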